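# A sharp lower bound for dissipative delay range analysis with delay-dependent matrix parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the limits of Krasovskii functionals with delay-dependent matrices in $\mathbb L^2$ gain analysis over a delay range. With the history rescaled to a fixed interval, the *coupling rank* of a quadratic functional counts the independent functions of the delay in its cross terms between the current state and the history. The functional of Feng and Nguang with matrices of degree $\lambda$ has coupling rank at most $\lambda+1$ at every Legendre order. We first give a third-order system whose gain cannot be approached at bounded coupling rank on any delay range. We then give sixth-order systems with parameters $10\le T\le\omega$ and gain at most one, for which coupling rank $N$ certifies no gain below $\min\{T/10,\ \omega/(120N)\}$ on the range $[T,2T]$. For these systems the conditions of Feng and Nguang, with unrestricted Legendre order, certify every gain above $\min\{6T,\ 1+C\omega/(\lambda+1)\}$, where $C$ is absolute. A lower bound of the same order holds for a related retarded system and all nonnegative functionals that vanish at the origin and are polynomial in the delay, quadratic or not. All bounds refer to the stated realizations.

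*Keywords:* Coupled differential-difference systems, Delay range analysis, Dissipativity, Degree lower bounds

## 1. Introduction

The delay $r$ in a control system is often constant but known only to lie in an interval. A time domain proof of performance then requires a Krasovskii functional for every $r$ in that interval. To make the search finite, one must restrict how the functional depends on the history and how it depends on $r$.

The first restriction is well understood for stability at a known delay. Polynomial functionals are not conservative (Peet & Bliman, 2011). The Bessel-Legendre linear matrix inequalities (LMIs) of Seuret & Gouaisbaut (2015) become feasible at a finite order for every stable retarded system with one delay (Bajodek *et al.*, 2022). Sufficient dissipativity conditions of this type continue to be developed (El Haskouki & Gernandt, 2026).

The second restriction is the subject of Feng & Nguang (2018), who let the matrices of the functional depend polynomially on $r$. In their examples, affine dependence already reproduces the delay margins and closely matches the pointwise gains. The delay-free theory is also encouraging. Strictly feasible LMIs depending continuously on a parameter in a compact set have polynomial solutions (Bliman, 2004). For stability with one affine parameter, the degree can be bounded in terms of the state dimension (Zhang *et al.*, 2010). Moreover, any delay-free storage function $x^\top P(r)x$ is a combination of $n(n+1)/2$ fixed quadratic forms. One may therefore hope that a moderate degree, or a few better chosen functions of $r$, always suffices. We know of no published lower bound on this question for delay ranges.

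In this paper we show that the hope fails for dissipativity. At fixed dimension and on a fixed range, the number of functions of $r$ needed to estimate the gain within a fixed factor can grow linearly with the norm of the system matrices. The bound holds at every Legendre order and for every choice of these functions, so it covers rational dependence and subdivision of the range. On the same examples, the polynomial conditions of Feng and Nguang attain the bound up to an absolute constant.

The mechanism resembles a Doppler shift. A rescaled history that represents a tone of frequency $\omega$ at delay $\rho$ represents a tone of frequency $\omega\rho/r$ at delay $r$. If the system separates frequencies at distance one, its functional must distinguish about $\omega$ delays in $[T,2T]$. A related effect is the slow decay of Kolmogorov widths in transport problems (Ohlberger & Rave, 2016). There a given family of solutions is approximated, whereas here all solutions of a dissipation inequality must be treated.

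Section 2 states the problem and Section 3 collects the tools. The main results are in Section 4 and are evaluated numerically in Section 5. The upper bound is proved in Appendix A.

**Notation**

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathbb L^2$ norm and $\|\cdot\|_F$ for the Frobenius norm. A star denotes the conjugate transpose. Integrals without limits are over $[-1,0]$. The symbols $c_0,C,C',C''$ denote positive absolute constants, which may change from line to line.

## 2. Problem Formulation

We consider the coupled differential-difference system

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r)+D_1w(t),\qquad y(t)=A_4x(t),\\
z(t)&=C_1x(t)+C_2y(t-r)+D_2w(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^\nu$ and a constant delay $r\in[r_1,r_2]$, where $0<r_1<r_2$. This is the model of Feng & Nguang (2018) without distributed or neutral terms, which our examples do not need.

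A *smooth solution* is a $C^\infty$ solution of (1) on $\mathbb R$. Its state is $X(t)=(x(t),y_t)$, where $y_t(\theta)=y(t+r\theta)$ for $\theta\in[-1,0]$. For every delay the state lies in the same space $\mathcal X=\mathbb R^n\times C^\infty([-1,0];\mathbb R^\nu)$.

**Definition 1.** A functional $v:[r_1,r_2]\times\mathcal X\to\mathbb R$ *certifies* $\gamma>0$ if

$$
v(r,X(t_2))-v(r,X(t_1))\le\int_{t_1}^{t_2}\big(\gamma^2|w|^2-|z|^2\big)\,dt\tag{2}
$$

for every $r\in[r_1,r_2]$, every smooth solution with delay $r$, and all $t_1<t_2$.

**Definition 2.** The functional is *quadratic* if $v(r,X)=\mathcal B_r(X,X)$ for symmetric bilinear forms $\mathcal B_r$. Its *coupling rank* is the dimension of the span of the forms

$$(x,\phi)\mapsto \mathcal B_r\big((x,0),(0,\phi)\big),\qquad r\in[r_1,r_2].$$

No continuity is required, and the terms in $x$ alone or $\phi$ alone may depend on $r$ arbitrarily. In particular, $\sum_{j=1}^Nf_j(r)V_j(X)$ has coupling rank at most $N$ for any functions $f_j$ and any quadratic forms $V_j$.

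**Problem 1.** How small a gain can be certified at coupling rank $N$, and how close do polynomial matrices come to this limit?

## 3. Preliminaries

### 3.1. The conditions of Feng and Nguang

Let $L_d(\theta)=\ell_d(\theta)\otimes I_\nu$, where $\ell_d$ is the column of Legendre polynomials of degrees $0,\dots,d$ on $[-1,0]$. In rescaled form, the functional of Feng & Nguang (2018, eq. (21)) is

$$
v(r,x,\phi)=\begin{bmatrix}x\\ r\int L_d\phi\end{bmatrix}^{\top}P(r)\begin{bmatrix}x\\ r\int L_d\phi\end{bmatrix}+r^2\int\phi^\top\big[S(r)+(1+\theta)U(r)\big]\phi\,d\theta.\tag{3}
$$

Integration by parts expresses $\dot v$ as a quadratic form in $w$, $x$, $\eta=y(t-r)$ and $\phi=y_t$ that contains no derivative of $\phi$.

Bessel's inequality is an equality on polynomials of degree at most $d$. Hence their robust LMIs (34) and (38) for the $\mathbb L^2$ gain say the following, after $v$ is scaled by $\gamma$. For every $r\in[r_1,r_2]$ we have $S(r),U(r)\succeq0$ and

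$$
v(r,x,\phi)-r^2\int(1+\theta)\phi^\top U(r)\phi\,d\theta>0\quad\text{for }(x,\phi)\ne0,\tag{4}
$$

$$
\dot v+|z|^2-\gamma^2|w|^2<0\quad\text{for }(w,x,\eta,\phi)\ne0.\tag{5}
$$

Here $\phi$ ranges over polynomials of degree at most $d$, and $\eta$ is an independent variable.

The proof of their Theorem 1 shows that these conditions imply (2). Their sum of squares constraints imply these conditions. Conversely, if also $S(r),U(r)\succ0$, those constraints are feasible for large multiplier degrees (Scherer & Hol, 2006).

Let $\gamma_\lambda$ be the infimum of the $\gamma$ for which the conditions are feasible with $P,S,U$ of degree at most $\lambda$ and **some** order $d$.

**Remark 1.** If $P$ has degree at most $\lambda$, then (3) has coupling rank at most $\lambda+1$, whatever $d$, $S$ and $U$ are. This remains true if $P$ is divided by a scalar function of $r$. Separate functionals of this kind on $K$ subintervals form one functional of coupling rank at most $K(\lambda+1)$.

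### 3.2. Complex solutions

Let a quadratic $v$ of coupling rank at most $N$ certify $\gamma$. We associate with it Hermitian forms $\langle\cdot,\cdot\rangle_r$, linear in the second argument, in one of two ways.

* For a real system, put $\langle X+iY,X+iY\rangle_r=v(r,X)+v(r,Y)$.
* For a system written with complex coefficients, and regarded as a real system of twice the dimension, put $\langle X,X\rangle_r=\frac12[v(r,X)+v(r,iX)]$.

In both cases $\langle X,X\rangle_r$ satisfies (2) along complex solutions. Both operations are real-linear in $v$, independent of $r$, and preserve the splitting of the state into $x$ and $\phi$. Thus, for a fixed state $E=(e,0)$, the functionals $\phi\mapsto\langle E,(0,\phi)\rangle_r$ span a complex space of dimension at most $N$.

### 3.3. An inequality for the cross terms

A *tone* of frequency $\xi\in\mathbb R$ is a solution whose state, input and output are $e^{i\xi t}(X,w,z)$.

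**Lemma 1.** *Fix $r$. Let $e^{\mu t}E$ be a solution with zero input and output $e^{\mu t}z_E$, where $|z_E|=1$ and $\operatorname{Re}\mu=-\alpha<0$. Then $p:=\langle E,E\rangle_r\ge1/(2\alpha)$. Every tone satisfies $|z|\le\gamma|w|$ and*

$$
\big|(\bar\mu+i\xi)\langle E,X\rangle_r+z_E^*z\big|^2\le(2\alpha p-1)\big(\gamma^2|w|^2-|z|^2\big).\tag{6}
$$

*The linear functional $\Lambda_r=\langle E,\cdot\rangle_r/p$ satisfies $\Lambda_r(E)=1$ and, on every tone,*

$$
|\Lambda_r(X)|\le\frac{2\alpha\gamma|w|}{|\bar\mu+i\xi|}.\tag{7}
$$

*Proof.* Apply (2) to linear combinations of the two solutions and differentiate at $t=0$. This gives

$$
\begin{bmatrix}2\alpha p-1&-b\\-\bar b&\gamma^2|w|^2-|z|^2\end{bmatrix}\succeq0,\qquad b=(\bar\mu+i\xi)\langle E,X\rangle_r+z_E^*z,
$$

which proves all claims up to (6). By (6) and the Cauchy-Schwarz inequality in $\mathbb R^2$,

$$
|\bar\mu+i\xi|\,|\langle E,X\rangle_r|\le|z|+\sqrt{2\alpha p-1}\sqrt{\gamma^2|w|^2-|z|^2}\le\sqrt{2\alpha p}\,\gamma|w|.
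$$

Since $2\alpha p\ge1$, the last term is at most $2\alpha p\gamma|w|$. This proves (7). ∎

## 4. Main Results on the Limits of Dissipative Range Analysis

We write $\phi_\sigma(\theta)=e^{i\sigma(\theta+1)}$ for $\sigma\in\mathbb R$. At delay $r$ this is the history of a tone of frequency $\sigma/r$.

### 4.1. A fixed system for which no finite rank is exact

Consider the real system

$$
\begin{aligned}
&\dot x_1=-x_1+w,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-x_3+y(t-r),\\
&y=x_1,\qquad z=(w-x_1,\ x_1-x_2,\ x_3).
\end{aligned}\tag{8}
$$

**Theorem 1.** *System (8) is exponentially stable with gain $1$ for every $r>0$. On any range $[r_1,r_2]$, every $\gamma>1$ is certified by a quadratic functional. However, for every $N\ge1$ there is $\delta=\delta(N,r_1,r_2)>0$ such that no quadratic functional of coupling rank at most $N$ certifies a gain below $1+\delta$. In particular, $\gamma_\lambda>1$ for every $\lambda$.*

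*Proof.* The system is a cascade of stable filters and a delay. With $\xi=\sigma/r$, the tone with history $\phi_\sigma$ has

$$
x=\Big(e^{i\sigma},\ \frac{e^{i\sigma}}{1+i\xi},\ \frac1{1+i\xi}\Big),\qquad|z|^2=|w|^2=1+\xi^2.
$$

So the gain is $1$.

Given $\gamma>1$, let $m$ solve $m'=r(\phi-m)$ with $m(-1)=x_3$. Put $e=x_2-m(0)$, $\beta=\gamma^2/(\gamma^2-1)$ and

$$v=\gamma^2(x_1^2+x_2^2)+r\|m\|^2+\tfrac12\beta e^2 .$$

Along solutions $m(\theta)=x_3(t+r+r\theta)$ and $\dot e=-e$. Hence

$$\dot v=\gamma^2(w^2-z_1^2-z_2^2-x_2^2)+(x_2-e)^2-z_3^2-\beta e^2.$$

Since $(x_2-e)^2\le\gamma^2x_2^2+\beta e^2$, this functional certifies $\gamma$.

Now let a quadratic functional of coupling rank at most $N$ certify $\gamma$. Apply Lemma 1 with $E=((0,0,1),0)$ and $\mu=-1$. Taking square roots in (6), dividing by $p|1-i\xi|$ and using $\sqrt{2p-1}\le p$, we obtain for all $\sigma$

$$
\Big|\Lambda_r(0,\phi_\sigma)+\frac1{1+i\xi}+c_1e^{i\sigma}+\frac{c_2e^{i\sigma}}{1+i\xi}-\frac{1}{p(1+\xi^2)}\Big|\le\sqrt{\gamma^2-1}.
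$$

Here $c_1,c_2$ are the values of $\Lambda_r$ on the first two coordinate vectors. Like $p$, they do not depend on $\sigma$.

Fix distinct delays $\rho_0,\dots,\rho_N$ in the range. By Section 3.2 there are complex $t_j$ with $\sum|t_j|=1$ and $\sum t_j\Lambda_{\rho_j}(0,\cdot)=0$. Therefore $F_t(\sigma)=\sum_jt_j/(1+i\sigma/\rho_j)$ lies within $\sqrt{\gamma^2-1}$, in the supremum norm on $\mathbb R$, of

$$
\mathcal W=\operatorname{span}\Big\{e^{i\sigma},\ \frac{e^{i\sigma}}{1+i\sigma/\rho_j},\ \frac1{1+\sigma^2/\rho_j^2}\ :\ 0\le j\le N\Big\}.
$$

No $F_t$ with $t\ne0$ belongs to $\mathcal W$. In such a representation the terms containing $e^{i\sigma}$ would sum to zero, because $e^{i\sigma}$ is not rational. The other terms would vanish, because $F_t$ has no pole at any $-i\rho_j$. This would force $F_t=0$, and so $t=0$.

The compact set $\{F_t:\sum|t_j|=1\}$ thus has positive distance from the finite-dimensional space $\mathcal W$. This distance depends only on the $\rho_j$, and it bounds $\sqrt{\gamma^2-1}$ from below. ∎

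### 4.2. An unbounded loss at fixed dimension

Let $10\le T\le\omega$, $\varepsilon=1/T$ and $a=i\omega-\varepsilon$. On the range $[T,2T]$, consider the system with complex scalar signals

$$
\begin{aligned}
&\dot x_1=ax_1+w_1,\qquad\dot x_2=(i-1)\omega x_2+\omega w_2,\qquad y=x_1+x_2,\\
&\dot x_3=ax_3+z,\qquad z=y(t-r)-x_3.
\end{aligned}\tag{9}
$$

In real form this is (1) with $n=6$ and $\nu=2$. It describes an oscillator $x_1$ measured in wideband noise $x_2$. The measurement reaches an observer $x_3$ after the delay, and $z$ is the observer's residual.

The system is exponentially stable for every $r$. Its squared gain at frequency $\omega+\zeta$ is

$$
\frac{1+(\varepsilon^2+\zeta^2)/(1+\zeta^2/\omega^2)}{(1+\varepsilon)^2+\zeta^2}.
$$

So its $\mathbb L^2$ gain does not depend on $r$ and lies in $[10/11,\,1]$.

**Theorem 2.** *Let $10\le T\le\omega$ and $N\ge1$. If a quadratic functional of coupling rank at most $N$ certifies $\gamma$ for (9) on $[T,2T]$, then*

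$$
\gamma\ge\min\Big\{\frac T{10},\ \frac{\omega}{120N}\Big\}.\tag{10}
$$

*Proof.* Apply Lemma 1 with $E=((0,0,1),0)$, $\mu=a-1$ and $\alpha=1+\varepsilon$. Since $|z|\le\gamma|w|$ on tones, $\gamma\ge10/11$. We may therefore assume $N\le\omega/2$ and $\gamma\le T/10$.

For a delay $r$ and $\sigma\in\mathbb R$, put $\zeta=\sigma/r-\omega$. We use two tones with history $\phi_\sigma$, driven by $w_1$ and by $w_2$ respectively:

$$
\begin{aligned}
X'&=\big((e^{i\sigma},\,0,\,(\alpha+i\zeta)^{-1}),\ \phi_\sigma\big),&|w|&=|\varepsilon+i\zeta|,\\
X''&=\big((0,\,e^{i\sigma},\,(\alpha+i\zeta)^{-1}),\ \phi_\sigma\big),&|w|&=|1+i\zeta/\omega|.
\end{aligned}
$$

For both, the denominator in (7) is $|\alpha+i\zeta|$.

For $\rho\in[T,2T]$ let $\sigma_\pm=\omega\rho\pm\pi/2$ and $\psi_\rho=\frac12(\phi_{\sigma_+}+\phi_{\sigma_-})$. The history $\psi_\rho$ does not depend on $r$. Since $e^{i\sigma_+}+e^{i\sigma_-}=0$, we have

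$$
\Lambda_r(0,\psi_\rho)=\frac12\sum_\pm\Big(\Lambda_r(X_\pm)-\frac1{\alpha+i\zeta_\pm}\Big),\tag{11}
$$

both for $X_\pm=X'_\pm$ and for $X_\pm=X''_\pm$.

Put $\rho_k=T+kT/(2N)$ and $M_{jk}=\Lambda_{\rho_j}(0,\psi_{\rho_k})$ for $1\le j,k\le2N$. By Section 3.2, $\operatorname{rank}M\le N$.

*Diagonal entries.* For $r=\rho$ we have $\zeta_\pm=\pm\pi/(2r)$, so

$$\frac12\sum_\pm\frac1{\alpha+i\zeta_\pm}=\frac{\alpha}{\alpha^2+\zeta_+^2}\ge0.88.$$

The tones $X'_\pm$ have $|w|\le\sqrt{1+\pi^2/4}\,/T\le1.9/T$. By (7), $|\Lambda_r(X'_\pm)|\le3.8\gamma/T\le0.38$. Hence (11) gives $|M_{jj}|\ge1/2$.

*Off-diagonal entries.* For $r=\rho_j$ and $\rho=\rho_k$ with $j\ne k$,

$$
|\zeta_\pm|\ge\frac{\omega|j-k|}{4N}-\frac\pi{4T}\ge\frac{\omega|j-k|}{5N},
$$

because $\pi/(4T)\le1/10\le\omega/(20N)$. Also $|\zeta_\pm|/\omega\le1+\pi/200$, so the tones $X''_\pm$ have $|w|\le3/2$. By (7), (11) and $1\le1.1\gamma$,

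$$
|M_{jk}|\le\frac{3.3\gamma+1}{\min_\pm|\zeta_\pm|}\le\frac{22\gamma N}{\omega|j-k|}.
$$

*Rank estimate.* We finish with the standard argument that a matrix close to the identity has large rank (see Alon, 2009). Divide each row of $M$ by its diagonal entry and call the result $I+R$. Its kernel has dimension at least $N$, and $R=-I$ on that kernel. Therefore

$$
N\le\|R\|_F^2\le2N\cdot\frac{\pi^2}3\Big(\frac{44\gamma N}\omega\Big)^2 .
$$

Since $44\pi\sqrt{2/3}<120$, this proves (10). ∎

**Remark 2.** Theorems 1 and 2 use neither positivity of the functional nor any integral inequality. Sharper integral inequalities, slack variables and higher sum of squares degrees therefore cannot remove the loss.

### 4.3. Sharpness of the lower bound

**Theorem 3.** *There is an absolute constant $C$ such that, for (9) on $[T,2T]$ with $10\le T\le\omega$ and every $\lambda\ge0$,*

$$
\gamma_\lambda\le\min\Big\{6T,\ 1+\frac{C\omega}{\lambda+1}\Big\}.\tag{12}
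$$

*Proof.* See Appendix A. ∎

Combining Theorems 2 and 3 with Remark 1 and $\gamma_\lambda\ge10/11$ determines $\gamma_\lambda$ up to a constant.

**Corollary 1.** *Under the assumptions of Theorem 3,*

$$
\frac1{122}\min\Big\{T,\ 1+\frac\omega{\lambda+1}\Big\}\le\gamma_\lambda\le C\min\Big\{T,\ 1+\frac\omega{\lambda+1}\Big\}.
$$

*The left inequality holds for every gain certified by a quadratic functional of coupling rank at most $\lambda+1$.*

**Remark 3.** On (9), no choice of $\lambda+1$ functions of the delay improves on polynomials by more than an absolute factor. For fixed $T$ and a fixed target gain in $(1,T/10)$, the least coupling rank and the least degree are both of order $\omega$.

### 4.4. Full histories and non-quadratic functionals

System (9) stores only the history of $y$. Polynomial dependence also fails in the usual retarded form, where $y=x$, even if the functional is not quadratic. With $a$ as above, consider

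$$
\begin{aligned}
&\dot x_1=ax_1+w_1,\qquad\dot x_2=(i-1)\omega x_2+\omega\big(x_1(t-r)+w_2\big),\\
&\dot x_3=ax_3+z,\qquad z=x_2(t-r)-x_3,\qquad y=x.
\end{aligned}\tag{13}
$$

This system is exponentially stable for every $r$. Its squared gain at frequency $\omega+\zeta$ is

$$\frac{1+\varepsilon^2+\zeta^2}{((1+\varepsilon)^2+\zeta^2)(1+\zeta^2/\omega^2)}\le1.$$

**Theorem 4.** *Let $10\le T\le\omega$, and let $v\ge0$ with $v(r,0)=0$ certify $\gamma$ for (13) on $[T,2T]$. Suppose that $r\mapsto v(r,X)$ is a polynomial of degree at most $\lambda$ for every $X\in\mathcal X$. Then*

$$\gamma\ge c_0\min\Big\{T,\ \frac\omega{\lambda+1}\Big\}.$$

*Proof.* We bound $v$ at one state by the required supply and the available storage, as in Willems (1972). Fix a real $\chi\in C^\infty(\mathbb R)$ with compact support in $(-1,0)$ and $\|\chi\|=1$. Let $\rho=3T/2$, and let $X_0$ be the state with $x=0$ and history $(0,\chi(\theta)e^{i\omega\rho\theta},0)$. Put $p(r)=v(r,X_0)$. For a given $r$, set

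$$\xi=\omega\rho/r,\qquad f(t)=\chi(t/r)e^{i\xi t},\qquad g=f+(\dot f-i\omega f)/\omega .$$

*Upper bound for all delays.* Starting from rest, the input $w=(0,g)$ produces $x_1=0$, $x_2=f$ and $X(0)=X_0$. Since $\|g\|^2\le CT$, (2) gives $0\le p(r)\le C\gamma^2T$ on $[T,2T]$.

*Upper bound at $r=\rho$.* Here $g(t)=e^{i\omega t}G(t/\rho)$ with $G=\chi+\chi'/(\omega\rho)$. Take $x_1(t)=g(t+\rho)$, $w_1=\dot x_1-ax_1$ and $w_2=0$. Again $x_2=f$. Since $x_1$ vanishes on $[-\rho,0]$, we again have $X(0)=X_0$. Now $\|w_1\|^2=\rho\|G'/\rho+\varepsilon G\|^2\le C/T$, so $p(\rho)\le C\gamma^2/T$.

*Lower bound nearby.* Let $h=\rho/(\omega+1)$ and $r=\rho-h$, so that $\xi=\omega+1$. The first solution above has zero input for $t\ge0$, so $p(r)\ge\int_0^r|z|^2dt$. The function $F=f(\cdot-r)$ is supported in $(0,r)$ and equals $z+x_3$. Hence $\dot F-aF=\dot z-(a-1)z$. Multiplying by $\bar F$ and integrating by parts gives

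$$
(\varepsilon+i)r=-\int_0^r\overline{\big(\dot F+(\bar a-1)F\big)}\,z\,dt .
$$

Since $\|\dot F+(\bar a-1)F\|\le(2+\|\chi'\|)\sqrt r$, we obtain $p(\rho-h)\ge T/(2+\|\chi'\|)^2$.

Bernstein's inequality states that a polynomial $q$ of degree at most $\lambda$ satisfies $|q'(u)|\le\lambda(1-u^2)^{-1/2}\max_{[-1,1]}|q|$ for $|u|<1$ (DeVore & Lorentz, 1993, Ch. 4). Applying it twice, on nested intervals, gives $|p''(r)|\le C\lambda^2\gamma^2/T$ for $|r-\rho|\le T/4$. Since $h\le3T/(2\omega)\le T/4$ and $p\ge0$,

$$
\frac{T}{(2+\|\chi'\|)^2}\le p(\rho-h)+p(\rho+h)\le2p(\rho)+h^2\max_{|r-\rho|\le h}|p''|\le C\gamma^2T\Big(\frac1{T^2}+\frac{\lambda^2}{\omega^2}\Big).
$$

The claim follows. ∎

A feasible functional (3) with matrices of degree $\lambda$ meets these hypotheses with degree $\lambda+2$.

## 5. Numerical Examples

Table 1 evaluates (10) for $T=10^3$ and $\omega=10^5$. No semidefinite program is involved, and the values hold at every Legendre order.

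| Dependence of $P$ on $r$ | $N$ | Certified gain is at least |
|---|---|---|
| Affine | 2 | 100 |
| Degree 10 | 11 | 75 |
| Affine on each of 20 subintervals | 40 | 20 |
| Degree 100 | 101 | 8.2 |

Table 1: Lower bounds for (9), whose true gain is at most 1.

Certifying $\gamma=2$ for this system requires coupling rank at least 417.

## 6. Conclusion

No number of delay-dependent coefficients determined by the system dimensions alone makes the functional (3) accurate within a constant factor for gain analysis over a delay range. On (9), the best gain at coupling rank $N$ is of order $\min\{T,1+\omega/N\}$, and polynomial matrices attain this order. On (8), no finite coupling rank is exact.

These results do not concern stability alone, and Theorem 3 gives no bound on $d$. They also do not cover realizations enlarged by filter states, or kernels such as $e^{ar\theta}$, which can have infinite coupling rank. These are natural directions for improving the method.

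## Appendix A. Proof of Theorem 3

We construct a functional of degree six in $r$ that is efficient near a given delay $\rho$, and then average over $\rho$ with polynomial weights. Throughout, the system is (9), $y=x_1+x_2$ and $r\in[T,2T]$.

### A.1. Reduction to general kernels

Let $\mathcal K$ be the class of forms on $\mathbb C^3\times\mathbb L^2(-1,0)$ given by

$$
V=x^*Hx+2\operatorname{Re}x^*\!\int Q\phi+\iint\bar\phi(\theta)\big[R(\theta,\vartheta)+k(\theta-\vartheta)\big]\phi(\vartheta)+\int\big(S_0+(1+\theta)U_0\big)|\phi|^2 .
$$

Here $Q$ and $R$ are $C^1$, $k\in\mathbb L^2(-1,1)$, and $S_0,U_0$ are real. The matrix $H$ and both kernels are Hermitian.

For $\phi\in C^1$ with $\phi(0)=y$ and $\phi(-1)=\eta$, let $\mathcal D_rV$ be the derivative of $V$ in the direction $(\dot x,\phi'/r)$. Here $\dot x$ and $z$ are given by (9) with $\eta$ in place of $y(t-r)$. Integration by parts, first for smooth $k$ and then by approximation, gives

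$$
\begin{aligned}
r\mathcal D_rV={}&2r\operatorname{Re}\dot x^*\Big(Hx+\int Q\phi\Big)+2\operatorname{Re}x^*\Big(Q(0)y-Q(-1)\eta-\int Q'\phi\Big)\\
&+2\operatorname{Re}\int\bar\phi(\theta)\Big[\big(R(\theta,0)+k(\theta)\big)y-\big(R(\theta,-1)+k(\theta+1)\big)\eta\Big]d\theta\\
&-\iint\bar\phi(\theta)\,(\partial_\theta R+\partial_\vartheta R)\,\phi(\vartheta)+(S_0+U_0)|y|^2-S_0|\eta|^2-U_0\|\phi\|^2 .
\end{aligned}
$$

This is a bounded form in $(w,x,\eta,\phi)\in\mathbb C^6\times\mathbb L^2$. Inequalities proved for $C^1$ functions with the stated end values therefore extend to this whole space by density. Both $V$ and $\mathcal D_rV$ depend continuously on the coefficients, in the $C^1$ norm for $Q,R$ and the $\mathbb L^2$ norm for $k$, uniformly in $r$.

The next lemma approximates kernels by polynomials, as in the converse theorems of Peet & Bliman (2011) and Bajodek *et al.* (2022).

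**Lemma 2.** *We have $\gamma_0\le6T$. Moreover, let $V(r)=\sum_{j=2}^\lambda r^jV_j$ with $V_j\in\mathcal K$. Suppose that on $[T,2T]$ the form $V(r)$ is nonnegative, has $S_0\ge0$ and $U_0=0$, and satisfies $\mathcal D_rV(r)+|z|^2\le\Gamma^2|w|^2$ with $\Gamma>0$. Then $\gamma_\lambda\le\Gamma$.*

*Proof.* Put

$$V_*=29T|x_1|^2+\frac{29}\omega|x_2|^2+3|x_3|^2+\frac{r^2}T\int(7+\theta)|\phi|^2 .$$

This is (3) with $d=0$, constant $P$, $S=(6/T)I$ and $U=(1/T)I$. It satisfies (4) with a uniform margin on $\mathbb C^3\times\mathbb L^2$.

The derivatives of $T|x_1|^2$, $|x_2|^2/\omega$ and $|x_3|^2$ are at most

$$T^2|w_1|^2-|x_1|^2,\qquad|w_2|^2-|x_2|^2,\qquad|\eta|^2-|x_3|^2,\tag{A.1}$$

respectively. The derivative of the integral term is at most $14|y|^2-6|\eta|^2-\|\phi\|^2$. Using $|y|^2\le2|x_1|^2+2|x_2|^2$ and $|z|^2\le2|\eta|^2+2|x_3|^2$, we get

$$\mathcal D_rV_*+|z|^2\le36T^2|w|^2-\big(|w|^2+|x|^2+|\eta|^2+\|\phi\|^2\big).$$

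Hence $\gamma_0\le6T$.

Given $\gamma>\Gamma$, choose $\sigma>0$ with $\Gamma^2+36\sigma T^2\le\gamma^2$. Then $V+\sigma V_*$ satisfies (4) and (5) for all $\phi\in\mathbb L^2$, with a uniform margin. These inequalities persist when $Q,R,k$ in each $V_j$ are replaced by sufficiently close polynomials with the same symmetries.

For large $d$, the first three terms of each modified $V_j$ are a quadratic form in $x$ and $\int L_d\phi$. Since $j\ge2$, the resulting functional is of the form (3) with matrices of degree at most $\lambda$, and $S(r),U(r)\succ0$. ∎

### A.2. A functional adapted to one delay

Fix an integer $J\ge2$ and put

$$\delta=\omega/J,\qquad B=1+\delta,\qquad\kappa=\delta/B .$$

Then $1/J\le\kappa<1$. For $r,\rho\in[T,2T]$ put

$$\tau=J(r-\rho)/T,\qquad h=1+\tau^2,\qquad g=1+11\kappa h .$$

**Lemma 3.** *For each $\rho\in[T,2T]$ there is a polynomial $V_\rho(r)$ of degree at most $6$, whose coefficients lie in $\mathcal K$ and depend continuously on $\rho$, with the following properties. On $[T,2T]$ it is nonnegative, has $S_0>0$ and $U_0=0$, and satisfies*

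$$\mathcal D_rV_\rho(r)+|z|^2\le B^2g^5\big(|w_1|^2+|x_2|^2\big).\tag{A.2}$$

*Proof.* Let $s=\rho/r$, $\mu=\rho(a-B)$ and $G=a-\mu/r=Bs+a(1-s)$. Note that $\mu$ does not depend on $r$.

We have $|1-s|,|1-s^{-1}|\le|\tau|/J$ and $|a|,|a-B|\le2\omega$. Also $G-1=\delta+(a-B)(1-s)$. These give

$$
\max\{s,s^{-1}\}\le\min\{2,\,1+\kappa h\},\qquad\frac{|a(1-s)|}B\le\kappa h,\qquad|G-1|^2\le5\delta^2h.\tag{A.3}
$$

Introduce an auxiliary variable $c\in\mathbb C$, and let $m$ solve

$$m'=\mu m+(ra-\mu)\phi,\qquad m(-1)=c .$$

Put $u=\phi-m$, $e_1=x_1-m(0)$ and $e_3=c-x_3$. Then $m'=r(am+Gu)$. Define

$$W_1=\rho\|u\|^2+|e_1|^2/B,\qquad W=B^2gW_1+|e_3|^2/\kappa .$$

*Derivative of $W$.* Let a dot denote the derivative in the direction $(\dot x,\ \phi'/r,\ \dot c=m'(-1)/r)$. By linearity $\dot m=m'/r$, so $\dot u=u'/r$. With $u_-=u(-1)$, we have $u(0)=e_1+x_2$, $z=u_-+e_3$ and

$$\dot e_1=s(a-B)e_1+w_1-Gx_2,\qquad\dot e_3=(a-1)e_3+(G-1)u_- .$$

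Therefore, by (A.3),

$$
\begin{aligned}
\dot W_1+s|u_-|^2&=s|e_1+x_2|^2+\tfrac2B\operatorname{Re}\bar e_1\dot e_1\\
&\le s|x_2|^2-s|e_1|^2+\tfrac2B\operatorname{Re}\bar e_1\big(w_1-a(1-s)x_2\big)\\
&\le s|x_2|^2+s^{-1}\big(|w_1|+\kappa h|x_2|\big)^2\\
&\le g^3\big(|w_1|^2+|x_2|^2\big).
\end{aligned}
$$

Next, $|z|^2\le B|u_-|^2+|e_3|^2/\kappa$, since $1/\kappa=1+1/\delta$. Completing the square in $e_3$ gives

$$
|z|^2+\tfrac2\kappa\operatorname{Re}\bar e_3\dot e_3\le\Big(B+\frac{|G-1|^2}\kappa\Big)|u_-|^2\le B^2(1+5\kappa h)|u_-|^2\le B^2gs|u_-|^2 .
$$

The last step uses $s^{-1}(1+5\kappa h)\le(1+\kappa h)+10\kappa h=g$. Combining the two estimates yields

$$\dot W+|z|^2\le B^2g^4\big(|w_1|^2+|x_2|^2\big).\tag{A.4}$$

*Elimination of $c$.* We have $m=ce^{\mu(\theta+1)}+m_0$, where

$$m_0(\theta)=(ra-\mu)\int_{-1}^\theta e^{\mu(\theta-\vartheta)}\phi(\vartheta)\,d\vartheta$$

is affine in $r$. Thus $W=A(r)|c|^2+2\operatorname{Re}(\bar cb)+W_0$, where $b$ is linear and $W_0$ is Hermitian in $(x,\phi)$. The degrees of $A$, $b$ and $W_0$ in $r$ are at most $2$, $3$ and $4$.

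Moreover $A(r)=B^2gA_0+1/\kappa$, with $A_0>0$ independent of $r$. Since $g\ge1$ is smallest at $r=\rho$, the ratio $q=A(r)/A(\rho)$ lies in $[1,g]$. Define

$$V_\rho(r)=q\min_cW=\frac{A(r)W_0-|b|^2}{A(\rho)} .$$

This is nonnegative and has degree at most $6$. At the minimizer the derivative of $W$ in $c$ vanishes, so $\mathcal D_rV_\rho=q\dot W$ there. Now (A.4) and $1\le q\le g$ give (A.2).

*Membership in $\mathcal K$.* The functional $b$, and $e_1,e_3$ at $c=0$, are linear in $(x,\phi)$ with smooth kernels. It remains to examine $\|\phi-m_0\|^2$. The kernel of its mixed term is a bounded function of $\theta-\vartheta$. The kernel of $\|m_0\|^2$ is

$$\frac{|ra-\mu|^2}{2\operatorname{Re}\mu}\Big(e^{-\bar\mu\theta-\mu\vartheta}-e^{\bar\mu(\vartheta-\theta)_++\mu(\theta-\vartheta)_+}\Big),\qquad t_+=\max\{t,0\},$$

which is a smooth function plus a function of $\theta-\vartheta$. Hence $V_\rho(r)\in\mathcal K$, with $S_0=qB^2g\rho$ and $U_0=0$. These formulas also show continuity in $\rho$. ∎

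### A.3. Averaging

We use the Jackson kernel (DeVore & Lorentz, 1993, Ch. 7)

$$K_J(t)=c_J\Big(\frac{\sin(Jt/2)}{\sin(t/2)}\Big)^{12},\qquad\int_{-\pi}^\pi K_J(t)\,dt=1 .$$

It is an even nonnegative trigonometric polynomial of degree $6(J-1)$. The quotient of sines is at least $2J/\pi$ for $|t|\le\pi/J$, and its modulus is at most $\min\{J,\pi/|t|\}$ on $[-\pi,\pi]$. Hence $K_J(t)\le CJ(1+J|t|)^{-12}$ on $[-\pi,\pi]$.

Put $\rho(t)=T(3+\cos t)/2$. For $r=\rho(t_0)$ define

$$p(r,t)=K_J(t-t_0)+K_J(t+t_0),\qquad0\le t\le\pi .$$

This is even in $t_0$, so it is a polynomial in $r$ of degree at most $6(J-1)$. For $r\in[T,2T]$ it is a probability density in $t$, and for every continuous $F$,

$$\int_0^\pi p(r,t)F(\rho(t))\,dt=\int_{-\pi}^\pi K_J(t)F(\rho(t_0+t))\,dt .$$

At $\rho=\rho(t_0+t)$ we have $|\tau|\le J|t|/2$. Since $\kappa<1$, also $g^5\le1+\kappa(1+11h)^5$. The decay of $K_J$ therefore gives

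$$\int_0^\pi p(r,t)\,g^5\big|_{\rho=\rho(t)}\,dt\le1+C'\kappa .$$

Let $\Gamma_0=B\sqrt{1+C'\kappa}$ and

$$V^0(r)=\int_0^\pi p(r,t)V_{\rho(t)}(r)\,dt+\frac{\Gamma_0^2}\omega|x_2|^2 .$$

This polynomial has degree at most $6J$. By (A.1) and (A.2), $\mathcal D_rV^0+|z|^2\le\Gamma_0^2|w|^2$.

To obtain the factor $r^2$ required in Lemma 2, put

$$f(r)=\frac{1-(1-r/(2T))^J}{1-2^{-J}} .$$

Then $f(0)=0$, and $1\le f\le1+1/J\le1+\kappa$ on $[T,2T]$. So $V=f^2V^0$ satisfies the hypotheses of Lemma 2 with degree $8J$ and

$$\Gamma=(1+\kappa)\Gamma_0\le B(1+C''\kappa)=1+(1+C'')\,\omega/J .$$

For $\lambda\ge16$ take $J=\lfloor\lambda/8\rfloor$. Then $J\ge(\lambda+1)/12$, which gives $\gamma_\lambda\le1+C\omega/(\lambda+1)$. For $\lambda<16$ this bound follows from $\gamma_\lambda\le6T\le96\,\omega/(\lambda+1)$. Since $\gamma_\lambda\le\gamma_0\le6T$ for all $\lambda$, (12) is proved. ∎
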